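# The Value of Advance Notice for QAoII in Multi-User Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station tracks $n$ independent symmetric Markov sources over $M$ unreliable channels. It observes the Age of Incorrect Information (AoII) of each source and pays that age whenever the source is queried. The queries form an arbitrary sequence, fixed independently of the system, and each is announced $L$ frames ahead. Let $b$ be the largest mean number of transmissions needed for an effective update, and let $B=nb/M$. We give a randomized policy whose expected AoII per query exceeds that of the best policy knowing all queries by
$$O\Big(\frac{B^2}{B+L}+\eta\Big),\qquad \eta=B\sqrt{\frac{\ln(4nb)}{n}}+b\ln(4nb).$$
The bound holds for heterogeneous users and every horizon, starting from correct estimates. The policy solves linear programs of size polynomial in $n$ and $b$. Conversely, for integer $b\ge3$ and suitable sources with many states, every policy loses $\Omega(B^2/(B+L))-O(\eta)$ on some query sequence. For such $b$, the worst-case price of limited notice is therefore $\Theta(B^2/(B+L))$ whenever this quantity exceeds a constant multiple of $\eta$.

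## I. Introduction

Large monitoring systems follow far more sources than their channels can refresh at once, and their clients read each source only occasionally. An update is useful in such a system only if it corrects an error before the next reading. The Age of Incorrect Information (AoII) [2] measures how long an error has lasted. The Age of Information at Query (QAoI) [3], [4] charges staleness only when the information is read.

In [1], Ayik, Ceran and Uysal combine these ideas in the Age of Incorrect Information at Query (QAoII). They pose the multi-user problem for a server that has information about the query times, and derive a Whittle index for Bernoulli queries. This index uses only the query rates. Its performance is evaluated by simulation, and guarantees are left open. Other index policies for AoII are developed in [5]–[7]. For multi-user QAoI, an index for Markov queries is given in [8], and a policy based on a relaxed linear program is evaluated numerically in [9]. Lookahead on channel states is studied in [10]. Guarantees for general restless bandits [11], [12] mainly concern systems in which the number of channels is proportional to the number of users.

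The closest guarantees for arbitrary queries come from broadcast scheduling. With one reliable channel and all queries known, QAoI minimization is broadcast scheduling in reversed time. In [13], an additive $O(\sqrt n)$ approximation is obtained for that problem, and polylogarithmic approximations followed [14]. These results are offline and assume deterministic dynamics. Under QAoII, errors appear and disappear at random and transmissions fail, so the schedule must react to events.

In this paper, we determine how much advance notice of the queries is worth in the worst case. With notice $L$, one policy comes within $O(B^2/(B+L)+\eta)$ per query of the best policy that knows the entire query sequence (Theorem 1). The first term cannot be improved by any policy, whatever its computing power (Theorem 2). For example, take one channel and a fixed integer $b\ge3$, so that ages are on the scale $n$. A worst-case loss of $o(n)$ is then possible if and only if $L/n\to\infty$, and long notice reduces the loss to $O(\sqrt{n\log n})$. We also obtain asymptotically optimal policies for the AoII and Bernoulli-query problems of [1], in overloaded networks with $M=o(n/\log n)$ (Corollary 2). All these bounds are informative when $n/M$ is large compared with $\ln(4nb)$.

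Several ingredients have precedents. Writing an age as a sum of indicators in a linear program appears in [13], [15]. Passing a tentative schedule through a queue comes from [13], following simulated arms from [12], and averaging over shifted planning blocks from [16]. To these we add a concentration bound for time-varying threshold policies, a coupling that runs the simulation ahead of the real sources, and a decomposition into blocks whose loss has the optimal order.

## II. System Model

We use the model of [1], with $n$ users and $M\le n$ channels. Source $i$ has $N\ge2$ states. In each frame it keeps its state with probability $p_{R_i}$ and moves to each other state with probability $p_{t_i}<p_{R_i}$. A transmission succeeds with probability $p_{s_i}>0$, independently across frames. All sources and channels are independent.

The base station knows these parameters. In frame $t$, it observes the AoII values $\Delta_i(t)$ and chooses $A_i(t)\in\{0,1\}$ with $\sum_iA_i(t)\le M$. Initially $\Delta_i(0)=0$.

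### A. AoII Dynamics

Define
$$r_i=1-p_{R_i},\quad h_i=p_{t_i},\quad \delta_i=p_{s_i}(p_{R_i}-p_{t_i}),\quad b_i=1/\delta_i,$$
and put $b=\max_ib_i$ and $B=nb/M$. Thus $B$ is the time scale on which all users can be refreshed once. The transition probabilities of [1], [2] are as follows.

- From age $0$, under either action, the next age is $1$ with probability $r_i$ and $0$ otherwise.
- From age $k\ge1$, the next age is $0$ with probability $h_i+\delta_iA_i(t)$ and $k+1$ otherwise.

We generate these transitions from *marks* $(\omega_i(t),e_i(t))$, independent across users and frames. The variable $\omega$ equals *heal*, *change* or *hold* with probabilities $h_i$, $r_i$ and $1-r_i-h_i$. Given *hold*, $e=1$ with probability $p_{s_i}$; in all other cases $e=0$. Hence $\mathbb P(e=1)=\delta_i$. Set
$$f(k,\text{heal})=0,\quad f(k,\text{change})=k+1,\quad f(k,\text{hold})=(k+1)\mathbf 1\{k>0\}.$$
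Then $f$ is nondecreasing in $k$, and
$$\Delta_i(t+1)=\big(1-A_i(t)e_i(t)\big)\,f\big(\Delta_i(t),\omega_i(t)\big).\tag{1}$$

We may assume that the scheduler sees each mark after its frame. Indeed, it can sample a mark from the conditional law given $(\Delta_i(t),A_i(t),\Delta_i(t+1))$, which leaves the joint law unchanged.

### B. QAoII Optimization

A *query sequence* is a deterministic array of weights $q_i(t)\ge0$, $t\ge1$. The query sets of [1] correspond to $q_i(t)=\mathbf 1\{i\in Q(t)\}$. Until Section IV-C, the array has finite support and $|q|=\sum_{i,t}q_i(t)>0$. The QAoII per query of a policy $\phi$ is
$$J(\phi,q)=\frac1{|q|}\sum_{i,t}q_i(t)\,\mathbb E\Delta_i^\phi(t).$$

Let $\mathrm{OPT}(q)$ be its infimum over all policies that know $q$. No policy sees future source or channel outcomes. A policy has *notice $L$* if its action in frame $t$ uses only the weights at times up to $t+L$.

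**Problem 1 (QAoII optimization with advance notice).** Find a policy $\phi$ with notice $L$ that minimizes
$$\sup_q\,\big[J(\phi,q)-\mathrm{OPT}(q)\big].$$

Random queries that are independent of the sources, the channels and the scheduler are covered by conditioning. They may be arbitrarily correlated across users and time.

## III. Look-Ahead Policies to Minimize QAoII

### A. The Relaxed Problem

A *plan* is an array $y_i(t)\ge0$, interpreted as the expected number of effective updates of user $i$ at time $t$. It is *feasible* if
$$\sum_ib_iy_i(t)\le M\quad\text{for every }t.\tag{2}$$

We drop the user index when possible, and write $Y(a,c]=\sum_{a<t\le c}y(t)$. A plan determines numbers $x(s,t)$, $s\le t$, through
$$\begin{aligned}x(s,t)&=\big((1-h)\,x(s,t-1)-y(t)\big)^+,\qquad s<t,\\ x(t,t)&=\big(r+(1-r-h)\,x(t-1,t-1)-y(t)\big)^+.\end{aligned}\tag{3}$$
Here $x(s,t)$ represents the probability of being wrong throughout $[s,t]$. We call $s$ a *cohort* and $D(t)=\sum_{s\le t}x(s,t)$ the *planned age*. Starting at time $u$ from age $k$ means setting $x(s,u)=\mathbf 1\{s>u-k\}$. The default start is age $0$ at time $0$.

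Three facts follow directly from (3).

- **(F1)** Each entry lies in $[0,1]$, is convex and nonincreasing in $y$, and is nondecreasing in the starting values.
- **(F2)** If $a\ge\max\{s,u\}$ and $Y(a,t]\ge1$, then $x(s,t)=0$.
- **(F3)** Let $x,x'$ correspond to plans $y,y'$. If an entry at time $t-1$ satisfies $x-x'\le\alpha$ with $\alpha\ge0$, then its successor in (3) satisfies $x-x'\le(\alpha-y(t)+y'(t))^+$. In the second line of (3), $\alpha$ may be replaced by $(1-r)\alpha$.

Let $V(q)$ be the minimum of $|q|^{-1}\sum_{i,t}q_i(t)D_i(t)$ over feasible plans. This is a linear program, because each equation $x=(\cdot)^+$ may be replaced by $x\ge(\cdot)$ and $x\ge0$.

**Lemma 1.** For every policy, the plan $y_i(t)=\delta_i\mathbb P(A_i(t-1)=1)$ is feasible and satisfies $\mathbb E\Delta_i(t)\ge D_i(t)$. In particular, $V(q)\le\mathrm{OPT}(q)$.

*Proof.* Inequality (2) is the expectation of the channel constraint. Let $\xi(s,t)$ be the probability that $\Delta>0$ throughout $[s,t]$. The event $A(t-1)e(t-1)=1$ has probability $y(t)$. By (1), $\xi$ therefore satisfies (3) with "$\ge$" in place of "$=$". Induction gives $\xi\ge x$, and $\mathbb E\Delta(t)=\sum_s\xi(s,t)$. ∎

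### B. Threshold Processes

A plan can be realized exactly by a simulated user whose age may be reset at will.

**Definition 1 (Threshold process).** Given $Z(t-1)$, draw an independent mark and put $Z^-(t)=f(Z(t-1),\omega)$. Draw an independent threshold $\theta(t)\ge1$ from a deterministic law on at most two consecutive integers, chosen so that
$$\mathbb P\big(Z^-(t)\ge\theta(t)\big)=\min\{y(t),\mathbb P(Z^-(t)\ge1)\}.$$
If $Z^-(t)\ge\theta(t)$, a *reset* occurs and $Z(t)=0$. Otherwise $Z(t)=Z^-(t)$.

We also allow *restarts* at deterministic times. At a restart, the next step of both $Z$ and (3) is taken from a prescribed age.

**Lemma 2.** The threshold process satisfies $\mathbb P(Z(t)>t-s)=x(s,t)$, so $\mathbb EZ(t)=D(t)$. For $z\ge1$, the number $\nu$ of resets in an interval $(a,c]$ satisfies
$$\mathbb Ez^{\nu}\le\exp\big((z-1)Y(a,c]\big).\tag{4}$$

*Proof.* Put $g_j=\mathbb P(Z^-(t)\ge j)$. If $y(t)\ge g_1$, take $\theta(t)=1$. Otherwise choose $k$ with $g_{k+1}\le y(t)<g_k$, and mix the thresholds $k$ and $k+1$. In both cases $\mathbb P(Z(t)\ge j)=(g_j-y(t))^+$ for all $j\ge1$. By induction on $t$, this is (3).

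For (4), let $\nu(t;k)$ count the resets in $(t,c]$ from $Z(t)=k$, using the same marks and thresholds for every $k$. We claim that
$$\nu(t;0)\le\nu(t;k).\tag{5}$$
Run the two copies together, the first from $0$. At every time, either the first has had strictly fewer resets, or the counts are equal and the first age is no larger.

To see that this persists, suppose first that the counts are equal. By monotonicity, a reset of the first copy forces a reset of the second, and the order is preserved if neither resets. Suppose instead that the first count is smaller. It can catch up only through a reset, which makes the first age zero. This proves (5).

Let $U(t)=\mathbb Ez^{\nu(t;Z(t))}$. A reset at time $t$ leaves age zero and is independent of all later inputs. Hence, by (5),
$$U(t-1)-U(t)=(z-1)\,\mathbb P(\text{reset at }t)\,\mathbb Ez^{\nu(t;0)}\le(z-1)y(t)U(t).$$
Iterating from $U(c)=1$ gives (4). ∎

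### C. The Proposed Policy

Define
$$\ell=\ln(4nb),\qquad\varepsilon=\sqrt{\ell/n},\qquad\eta=\varepsilon B+b\ell,$$
$$R=\lceil2B\rceil,\quad\beta=b+\frac{4B}{\varepsilon n},\quad K=2\lceil8\beta\ell\rceil,\quad H=\min\{L-2R,\ nR\}.$$
We have $\eta\ge1$, $R\le3B$ and $\beta\ell\le4\eta$, so $K+1\le67\eta$. The main case is
$$\varepsilon\le\tfrac12,\qquad K\le B,\qquad L\ge4R.\tag{6}$$
If (6) fails, the policy schedules $M$ uniformly random users in every frame. Assume now that (6) holds, so that $H\ge2R$.

Let $u_0=0$, draw $u_1$ uniformly from $\{R,\dots,R+H-1\}$, and set $u_{j+1}=u_j+H$ for $j\ge1$. On each block $(u,v]=(u_j,u_{j+1}]$, solve
$$\begin{aligned}\min_{y\ge0}\quad&\sum_i\sum_{u<t\le v}q_i(t)D_i(t)\\ \text{subject to}\quad&\sum_ib_iy_i(t)\le(1-\varepsilon)M\quad(u<t\le v),\\ &Y_i(v-R,v]\ge1\quad(1\le i\le n).\end{aligned}\tag{7}$$
The recursion starts from age $0$ in the first block and from age $R$ in every later block. The constant plan $1/R$ satisfies the constraints. Each program has $O(nH^2)$ variables and constraints, and $H\le3n^2b$.

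Write $\hat y$ and $\hat D$ for the concatenated solutions. Let $Z_i$ be the corresponding threshold processes, restarted from age $R$ at $u_1,u_2,\dots$. By (F2) and the last constraint, $Z_i(u_j)\le R$ almost surely. Thus a restart never lowers the age, and $Z_i\le H+R$ at all times.

The policy runs $Z_i$ exactly $K$ frames ahead of real time and turns resets into transmission *jobs*. Each user has at most one pending job.

**Algorithm 1: Look-ahead policy for QAoII**

Simulate $Z_i(0),\dots,Z_i(K)$ with private marks, releasing no jobs. Then, for $t=0,1,2,\dots$:

1. Transmit for the $M$ oldest pending jobs, or for all of them if there are fewer. Break ties by user index.
2. Remove each served job whose user has $e_i(t)=1$.
3. If user $i$ had no pending job at the start of frame $t$, advance $Z_i$ to time $t+K+1$ using the real mark $\omega_i(t)$. If a reset occurs, release a job for user $i$ at time $t+1$.
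4. For every other user, advance $Z_i$ with a private mark and release no job.

The action in frame $t$ needs (7) only up to the block containing $t+K$. That block ends by time $t+K+H+R\le t+L$, so the policy has notice $L$.

## IV. Performance Results

### A. Results: Achievable QAoII

**Theorem 1.** There is an absolute constant $C$ such that, for every network of Section II, every integer $L\ge0$ and every query sequence $q$, the proposed policy $\phi$ satisfies
$$J(\phi,q)-\mathrm{OPT}(q)\le J(\phi,q)-V(q)\le C\Big(\frac{B^2}{B+L}+\eta\Big).$$

The next three lemmas assume (6). The first bounds the loss from planning in blocks, and the other two bound the loss from executing the plan.

**Lemma 3.** With the expectation taken over $u_1$,
$$\frac1{|q|}\,\mathbb E\sum_{i,t}q_i(t)\hat D_i(t)\le V(q)+\frac{8R^2}{H}+4\varepsilon R.$$

*Proof.* Let $y^*$ attain $V(q)$, with associated $x^*$, $D^*$ and $Y^*$. We modify $y^*$ in three steps to obtain a candidate for (7) on each block $(u,v]$. Fix a user and a time $\tau$. Note that any given positive integer is a block boundary with probability at most $1/H$.

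*Step 1: opening a block.* In the first block put $\bar y=y^*$. In each later block put
$$\bar y_i(t)=\frac1R+r_i\mathbf 1\{r_i\le1/R\}\qquad\text{for }u<t\le u':=u+R,$$
and $\bar y=y^*$ afterwards. The load in this opening window is at most $2nb/R\le M$.

Let $\Gamma(u)=(\bar D(\tau)-D^*(\tau))^+$ when $\tau$ lies in a later block that starts at $u$. This quantity does not depend on $v$. We show that
$$\sum_{u<\tau}\Gamma(u)\le7R^2.\tag{8}$$
For the at most $R$ values $u\ge\tau-R$, we have $\bar D(\tau)\le2R$. They contribute at most $2R^2$. Assume from now on that $u'<\tau$.

If $r\le1/R$, induction in (3) gives $\bar x(s,t)\le1-(t-u)/R$ throughout the opening window. All entries therefore vanish at $u'$, and $\Gamma(u)=0$ by (F1).

If $r>1/R$, induction with (F3) gives
$$\bar x(s,t)-x^*(s,t)\le1-\frac{t-u}R+Y^*(u,t],\qquad u\le t\le u'.$$
The plans agree after $u'$. With $p=\min\{1,Y^*(u,u']\}$, (F3) then yields
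$$\bar x(s,\tau)-x^*(s,\tau)\le p\,(1-r)^{(s-u')^+}.\tag{9}$$

Let $\sigma$ be the least nonnegative integer with $Y^*(\sigma,\tau]<1$. By (F2), $\bar x(s,\tau)=0$ unless $s>u$ and $\max\{s,u'\}\ge\sigma$. Summing (9) over $s>u$ gives $\Gamma(u)\le p(R+1/r)\le2Rp$. There are three ranges of $u$.

- If $u\ge\sigma$, then $(u,u']\subset(\sigma,\tau]$. Each time belongs to at most $R$ such windows, so this range contributes at most $2R^2Y^*(\sigma,\tau]\le2R^2$.
- The $R$ values $\sigma-R\le u<\sigma$ contribute at most $2R^2$.
- If $u'<\sigma$, only cohorts $s\ge\sigma$ count, so $\Gamma(u)\le(1-r)^{\sigma-u'}/r$. This range contributes at most $1/r^2\le R^2$.

This proves (8). Hence $\mathbb E\bar D(\tau)\le D^*(\tau)+7R^2/H$.

*Step 2: closing a block.* The window $(v-R,v]$ is disjoint from the opening window. On it, let $y_i'$ follow $y_i^*$ until its running sum reaches $1$, truncating the last term, and be zero afterwards. The spare capacity $c(t)=M-\sum_ib_iy_i'(t)$ is nonnegative, and its sum over the window is at least $MR-nb\ge nb$.

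Put $\tilde y_i(t)=y_i'(t)+c(t)/(nb)$ on this window and $\tilde y=\bar y$ elsewhere. Then $\tilde y$ satisfies (2) and the last constraint of (7).

Suppose that $\tau$ lies in the closing window. If no truncation has occurred by time $\tau$, then $\tilde D(\tau)\le\bar D(\tau)$ by (F1). Otherwise (F2) removes every cohort $s\le v-R$, and $\tilde D(\tau)\le R$. The time $\tau$ lies in a closing window with probability at most $R/H$. Therefore
$$\mathbb E\tilde D(\tau)\le D^*(\tau)+8R^2/H.$$

*Step 3: creating slack.* The constant plan $1/R$ has load at most $M/2$ and meets the last constraint of (7). By (F2), its planned ages are at most $2R$. Thus $(1-2\varepsilon)\tilde y+2\varepsilon/R$ satisfies all constraints of (7). By convexity, its planned ages are at most $\tilde D+4\varepsilon R$.

On each block, $\hat y$ costs no more than this candidate. Multiplying by the query weights and summing proves the lemma. ∎

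For the next two lemmas, condition on $u_1$. Let $W_i(\tau)$ be the time since the release of the job of user $i$ that is pending at time $\tau$. Put $W_i(\tau)=0$ if there is no such job.

**Lemma 4.** For all $i$, $\tau$ and integers $k\ge4b$,
$$\mathbb P(W_i(\tau)\ge2k)\le5Be^{-k/\beta}.$$

*Proof.* We first construct the system so that resets and service outcomes are independent. Generate the threshold processes independently, together with their marks. Attach to each reset its own independent sequence of marks, called trials. Define the real mark of user $i$ in frame $t$ as follows:

- if no job is pending, use the mark that drives $Z_i$ from $t+K$ to $t+K+1$;
- if a job is served, use the next unused trial of the reset that released it;
- if a job is waiting, use a fresh mark.

In every case the mark is independent of everything that determined the actions so far, so this construction has the law of Algorithm 1. The *size* of a reset is the index of its first trial with $e=1$. Given the threshold processes, the sizes are independent geometric variables with means $b_i$.

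Suppose that a job of user $i$, released at $t\le\tau-2k$, is pending at time $\tau$. Once a job enters service, it remains there until completion. If it is served in frame $\tau-k$, then $e_i=0$ in all of the frames $\tau-k,\dots,\tau-1$. This has probability at most $e^{-k/b}$.

Otherwise, all channels serve jobs ahead of it in frames $t,\dots,\tau-k$. Extend this run of fully busy frames backwards to its first frame $s\ge1$, and put $m=\tau-2k-s+1\ge1$. Fewer than $M$ jobs are pending at time $s-1$. Every job served in frames $s,\dots,\tau-k$ is one of these or was released in $[s,\tau-2k]$. Hence
$$S_s+S'_s\ge M(m+k).\tag{10}$$
Here $S_s$ is the total size of all resets at times in $[s+K,\tau-2k+K]$. The variable $S'_s$ is the remaining size of the jobs pending at time $s-1$ if there are fewer than $M$ of them, and zero otherwise.

Now fix $s$. Condition on the threshold processes and on the trials used before frame $s-1$. The summands of $S_s$ and $S'_s$ are then independent geometric variables. For $\lambda=\varepsilon/(2b)$, the moment generating function $z_i$ of a size of user $i$ satisfies
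$$z_i-1=\frac{1-e^{-\lambda}}{\delta_i-(1-e^{-\lambda})}\le\frac{\lambda b_i}{1-\varepsilon/2}.$$
Apply (4) to each user, and use the capacity constraint in (7) together with $1-\varepsilon\le(1-\varepsilon/2)^2$. This gives
$$\mathbb Ee^{\lambda(S_s+S'_s)}\le\exp\big(2\lambda bM+\lambda(1-\varepsilon/2)Mm\big).$$
Thus (10) has probability at most $\exp(-\lambda M(k-2b)-\lambda\varepsilon Mm/2)$. Summing over $m\ge1$, and using $k\ge4b$ and $\lambda M=\varepsilon n/(2B)$, we obtain at most
$$\frac{2}{\lambda\varepsilon M}\,e^{-\lambda Mk/2}=\frac{4B}{\ell}\,e^{-k\varepsilon n/(4B)}\le4Be^{-k/\beta}.$$
Adding $e^{-k/b}$ completes the proof. ∎

**Lemma 5.** For every $i$ and $\tau$, we have $\mathbb E\Delta_i(\tau)\le\hat D_i(\tau)+K+1$.

*Proof.* We first show that
$$\Delta(t)\le Z(t+K)\quad\text{whenever the user has no pending job at time }t.\tag{11}$$
This holds at $t=0$. If no job is pending at time $t+1$, there are two possibilities. Either a job was just completed, and $\Delta(t+1)=0$. Or no job was pending at time $t$ and no reset occurred. In that case both processes used the same mark, and (11) persists because $f$ is monotone and restarts never lower $Z$.

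Let $g$ be the last time up to $\tau$ with $Z(g)=0$. After $g$, the process $Z$ increases by at least one per step, so $Z(\tau)\ge\tau-g$. We claim that
$$W(\tau)<K\quad\Longrightarrow\quad\Delta(\tau)\le Z(\tau)+K.$$
If $g\le K$, this follows from $\Delta(\tau)\le\tau$. If $g>K$ and no job is pending at time $g-K$, then $\Delta(g-K)=0$ by (11). If a job is pending at that time, it is completed by time $\tau$, since $W(\tau)<K$. In both cases $\Delta$ vanishes somewhere in $[g-K,\tau]$, which proves the claim.

If $W(\tau)\ge K$, apply (11) one frame before the pending job was released. This gives $\Delta(\tau)\le H+R+1+W(\tau)$. By Lemma 4 and the inequality $2k\le4\beta e^{k/(2\beta)}$, this event contributes to $\mathbb E\Delta(\tau)$ at most
$$5B\sum_{k\ge K/2}(H+R+2+2k)e^{-k/\beta}\le5B(H+R+2+4\beta)(1+2\beta)e^{-K/(4\beta)}.$$
We have $\beta\le K\le B\le nb$, $H\le3nB$ and $K\ge16\beta\ell$. The right side is therefore at most $180nB^3(4nb)^{-4}<1$. Finally, $\mathbb EZ(\tau)=\hat D(\tau)$ by Lemma 2. ∎

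*Proof of Theorem 1.* The first inequality is Lemma 1. Under (6), Lemmas 3 and 5 give
$$J(\phi,q)\le V(q)+\frac{8R^2}H+4\varepsilon R+K+1.$$
Here $R^2/H\le2R^2/L+R/n$ and $L\ge B$, while $R/n$, $\varepsilon R$ and $K+1$ are all $O(\eta)$.

If (6) fails, then $B\le67\eta$ or $B\le13B^2/(B+L)$. Under random scheduling, $A_i(t)e_i(t)=1$ with probability at least $1/B$, independently across frames. Hence $J(\phi,q)\le B$, which suffices. ∎

*Remark.* The proof never uses that $e=1$ requires the mark *hold*. Taking $r_i=1$, $h_i=0$ and $\delta_i=p_{s_i}$ turns (1) into the usual age-of-information recursion, shifted by one. Theorem 1 therefore also holds for multi-user QAoI with fresh samples and unreliable channels.

### B. Results: Necessity of Advance Notice

**Theorem 2.** There are absolute constants $c,C'>0$ with the following property. For all integers $1\le M\le n$, $b\ge3$ and $L\ge0$, there is a network of identical users, with $b_i=b$ and $N$ sufficiently large, in which every policy $\phi$ with notice $L$ has a $\{0,1\}$-valued query sequence $q$ satisfying
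$$J(\phi,q)-\mathrm{OPT}(q)\ge c\,\frac{B^2}{B+L}-C'\eta.$$

The construction keeps the channels in demand except during one short gap. The gap suffices to refresh one of seven groups of users, and the scheduler learns too late which group matters.

*Proof.* *Step 1: the instance.* Put $a=\lfloor n/(1009M)\rfloor$. If $a<2$, then $B=O(\eta)$, and the claim follows from $J\ge\mathrm{OPT}$ for large $C'$. Otherwise define
$$n_0=aM,\quad d=ab,\quad m=144n_0,\quad\mu=\tfrac12(d-2)(d+1),$$
$$\Lambda=2L+145d,\quad T=2\Lambda+145d,\quad w=\lfloor\mu/(3\Lambda)\rfloor.$$
Then $d\ge6$, $B/2018\le d\le B/1009$ and $d^2/4\le\mu\le d^2/2$. Also $\Lambda\le2(B+L)$ and $T\le3\Lambda$.

If $w=0$, then $B^2/(B+L)=O(1)$ and the claim is again trivial. So assume $w\ge1$, which gives
$$wT\le\mu,\qquad w\Lambda\ge\mu/6,\qquad144w\le\Lambda.\tag{12}$$

Take $p_R=1/2$, and choose $N$ so large that $h\le T^{-2}$. Choose $p_s=1/(b(1/2-h))\le1$. Replacing $h$ by $0$ in (3) changes each entry at time $t$ by at most $ht$. It therefore changes each planned age up to time $T$ by at most $1$. We compute with $r=1/2$ and $h=0$, and restore this error at the end. Feasibility now reads $\sum_iy_i(t)\le n_0/d$.

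Select $n_0$ background users and seven groups of $m$ users, all disjoint. This requires $1009n_0\le n$ users. The background users are queried at every time in the two *phases* $(0,\Lambda]$ and $(T-\Lambda,T]$. The *gap* between the phases has length $145d$. All users of one group are queried at every time in $(T-w,T]$. There are no other queries, so $|q|\le3n_0\Lambda$.

Let $y$ be the plan that Lemma 1 associates with $\phi$. Write $Y_i^{\rm ph}$ and $Y_i^{\rm gap}$ for its sums over the phases and the gap. Since $\Lambda-w\ge L$, the plan up to the end of the gap is the same for all seven choices of group. We query a group for which
$$\sum_{i\in\text{group}}Y_i^{\rm gap}\le\frac{145n_0}7\le\frac m6.\tag{13}$$

*Step 2: the cost with notice $L$.* Consider a background user in one phase $(u,u+\Lambda]$, and let $Y=Y(u,u+\Lambda]$. Summing $x(s,s)\ge\frac12+\frac12x(s-1,s-1)-y(s)$ over the phase gives
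$$\sum_sx(s,s)\ge\Lambda-1-2Y.$$
We also have $x(s,s+j)\ge x(s,s)-Y(s,s+j]$. Sum this over $u<s\le u+\Lambda-d$ and $0\le j\le d-3$. The user's planned cost in the phase is at least
$$(d-2)(\Lambda-1-d-2Y)-\tfrac12(d-2)(d-3)Y=(d-2)\Lambda-2\mu-\mu Y.$$

Let $F_0$ be the planned cost of a user in the queried group under the zero plan. By (F3), the plan $y$ lowers each entry by at most $Y_i(0,T]$. The user's planned cost is therefore at least $F_0-wT(Y_i^{\rm ph}+Y_i^{\rm gap})$.

Sum over users, and use (12), (13) and $\sum_iY_i^{\rm ph}\le2\Lambda n_0/d$. The total planned cost is at least
$$F-4n_0\mu-\tfrac12mw\Lambda,\qquad F:=2n_0\Lambda\Big(d-2-\frac\mu d\Big)+mF_0.\tag{14}$$

*Step 3: a plan that knows the group.* In the first $144d$ times of the gap, give rate $1/(144d)$ to each user of the queried group. At all other times, give rate $1/d$ to each background user. This plan is feasible.

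In the first phase, a background user has $x(s,s)\le1-2/d$ by induction. Its planned age is thus at most
$$\sum_{k=2}^{d-1}\Big(1-\frac kd\Big)=d-2-\frac\mu d.$$
Its service resumes after time $t_1=\Lambda+144d$, and cohorts $s\le t_1$ vanish before the second phase. Later cohorts last at most $d$ frames and satisfy
$$x(s,s)\le1-\frac2d+\frac2d\,2^{-(s-t_1)}.$$
The last term adds at most $2$ to the user's total cost.

For a user in the queried group, (F2) removes every cohort $s\le\Lambda$. Under the zero plan, cohort $s$ has value $1-2^{-s}$, so each query saves at least $\Lambda-1$. The total planned cost is therefore at most
$$F+2n_0-mw(\Lambda-1).\tag{15}$$

*Step 4: comparison.* By (12), the difference between (14) and (15) is
$$mw(\Lambda/2-1)-4n_0\mu-2n_0\ \ge\ \frac{m\mu}{24}-5n_0\mu=n_0\mu.$$
Divide by $|q|$, restore $h$, and apply Lemma 1. This gives
$$J(\phi,q)\ge V(q)+\frac{\mu}{3\Lambda}-2\ge V(q)+c\,\frac{B^2}{B+L}-2.$$
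Finally, Theorem 1 with notice $\lceil B^2\rceil$ shows that $\mathrm{OPT}(q)\le V(q)+O(\eta)$. ∎

For integer $b\ge3$, Theorems 1 and 2 determine the value of Problem 1 in the worst network with given $n$, $M$ and $b$. It is $\Theta(B^2/(B+L))$ whenever $B^2/(B+L)\ge2C'\eta/c$.

### C. Results: Long-Run AoII and Bernoulli Queries

The policy does not depend on a horizon, so it also applies to the long-run criteria of [1].

**Corollary 1.** Let $q$ be an infinite query sequence with weights in $[0,1]$, and let $\rho$ be the bound in Theorem 1. For every policy $\phi'$ that knows $q$,
$$\sum_{t\le T}\sum_iq_i(t)\big(\mathbb E\Delta_i^{\phi}(t)-\mathbb E\Delta_i^{\phi'}(t)\big)\le\rho\sum_{t\le T}\sum_iq_i(t)+O(1),$$
where the last term does not depend on $T$.

*Proof.* Apply Theorem 1 to $q$ truncated at time $T$. The truncation does not affect the actions of $\phi$ up to frame $T-L$. The remaining frames have bounded total cost, because the expected ages are at most $H+R+K+1$ under (6) and at most $B$ otherwise. ∎

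Unannounced Bernoulli queries with rates $q_i$, independent over time, have expected cost $\sum_iq_i\mathbb E\Delta_i(t)$. They are therefore equivalent to the constant weights $q_i(t)=q_i$, which are known arbitrarily far ahead. The AoII problem is the case $q_i=1$.

**Corollary 2.** Fix $\delta_0,q_0,\kappa>0$. Suppose that every user satisfies
$$\delta_i\ge\delta_0,\qquad q_0\le q_i\le1,\qquad r_i\ge4M/n,\qquad h_i\le\kappa M/n.$$
Run the proposed policy on the constant weights with $L=\lceil B^2\rceil$. Its long-run average cost is at most
$$1+O\Big(\sqrt{\frac{\ln n}{n}}+\frac{M\ln n}{n}\Big)$$
times the optimum, with a constant depending only on $\delta_0$, $q_0$ and $\kappa$.

*Proof.* By Corollary 1, the excess average cost is $O(n\eta)$. It suffices to show that every policy has average cost $\Omega(n^2/M)$.

Take the plan of Lemma 1 over $T$ frames. Since $\sum_iy_i(t)\le M$, at least half of the users have $Y(0,T]/T\le2M/n\le r/2$. For such a user, let $X_k$ be the time average of $x(t-k+1,t)$, and put $\gamma=(\kappa+2)M/n$. Averaging (3) and using $h\le r$ gives, as $T\to\infty$,
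$$X_1\ge\frac{r/2}{r+h}-o(1)\ge\frac14-o(1),\qquad X_{k+1}\ge X_k-\gamma-o(1).$$
The user's average age is thus at least $\sum_{j\ge0}(1/4-j\gamma)^+-o(1)\ge1/(32\gamma)-o(1)$. Summing over these users, with weights at least $q_0$, proves the claim. ∎

## V. Conclusion

We gave a multi-user QAoII policy with an additive guarantee for every query sequence, and showed that its dependence on the notice period has the optimal order in the worst case. Notice much longer than one refresh cycle $B$ is what allows a scheduler to approach the fully informed optimum, and the loss then falls as $B^2/L$ until it reaches the level $\eta$. We have not shown that the term $\eta$ is necessary for efficient policies, and the lower bound uses sources with many states. Reducing $\eta$ and extending Theorem 2 to binary sources remain open.
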